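# Fleet-Rendezvous: Sharp Trade-Offs Between Fleet Size, Control Energy, and Delivery Error Under Shared Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet sent to an interstellar object (ISO) succeeds if one of its members arrives accurately. This paper determines how much additional spacecraft are worth when all of them face the same Gaussian uncertainty and effort is measured by control energy per spacecraft. For linear time-varying dynamics with $n$ states and quadratic cost, one convex program gives the fleet size needed for a prescribed expected cost of the best spacecraft, to within a factor $3^n$. This holds for every horizon and against all causal policies. For fully actuated Lipschitz nonlinear dynamics in $d$ dimensions, with known state and isotropic white acceleration noise, we find the sharp threshold in closed form. As the delivery error $\varepsilon$ tends to zero, a fleet of $\varepsilon^{-\eta}$ spacecraft, $0\le\eta\le d$, needs the fraction $((d-\eta)/(d+\eta))^2$ of the single-spacecraft energy budget. For the double integrator with this noise and a quadratic miss penalty, every fixed fleet size $N$ is asymptotically worth a factor $N^{4/d}$ in accuracy at equal expected cost. Dividing the possible target positions among the spacecraft is worth at most $N^{1/d}$.

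## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal E(\eta)$ | normalized energy threshold |
| $\mathcal G(R)$ | value of the convex program (6) |
| $\mathcal J^i$ | realized cost of spacecraft $i$ |
| $J_N$ | optimal expected cost of the best of $N$ spacecraft |
| $W$ | Wiener process shared by the fleet |
| $\iota$ | index of a spacecraft selected after the encounter |
| $\nu^i$ | deviation from the single-spacecraft optimal feedback |
| $\rho$ | desired terminal position relative to the ISO |

## I. Introduction

An ISO offers one opportunity for an encounter, and its position at that encounter becomes known only gradually. Tsukamoto et al. [1] bound the delivery error of a single spacecraft whose guidance imitates a minimum-energy model predictive controller, and they list multi-agent operation as an extension. Bhardwaj, Bhatta, and Tsukamoto [2] place deputy spacecraft around a chief and search numerically for locally optimal terminal positions. These works leave a basic design question open: what can $N$ spacecraft achieve with the best possible guidance?

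A covering argument suggests that $N$ spacecraft improve accuracy by $N^{1/d}$ in $d$ dimensions. We show that feedback can do substantially better, and we identify the limit.

### Outline of Fleet-Rendezvous

The identity of the best spacecraft carries at most $\log N$ nats of information about the future. This limits how strongly its motion can correlate with the disturbance. Each such correlation also uses up some of the fleet's dispersion, which costs energy to create. These two constraints define a convex program. We turn its feasible points into formations with one common linear feedback law and precomputed offsets.

### Contribution

1. **General linear-Gaussian encounters (Theorem 1).** For quadratic cost and shared noise, the convex program determines the required fleet size to within a factor $3^n$. It also determines the saving of every fleet with $N\ge2$ to within a factor $20$, in every dimension. Neither bound depends on the horizon or the system matrices.
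2. **A sharp nonlinear exchange law (Theorem 2).** Under Lipschitz drift, known state, and shared white acceleration noise, we find the exact asymptotic energy threshold for a successful encounter. Every spacecraft obeys a hard energy budget. The threshold does not depend on the drift.
3. **Fleets of fixed size (Theorem 3).** For the double integrator with this noise, we compute the exact limiting saving for every $N$. It is four times an upper bound that holds for all assignments of spacecraft to regions of target positions.

### Remarks on Related Work

The closest mathematical precedent is the competitive prediction of Weissman and Merhav [3], which relates the best of exponentially many predictors to rate-distortion theory. Venkataramanan and Pradhan [4] treat the equivalent problem of source coding with feedforward through asymptotic multi-letter formulas, which they evaluate in special cases. Our formations borrow an idea from Pradhan's scheme [5], the dual of the Schalkwijk–Kailath code: quantize one weighted sum of the noise, and subtract its past as it is observed.

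Convex programs of similar form describe Gaussian feedback capacity [6] and linear-quadratic control with causal communication [7, 8]. Here the information concerns the future, and the resource is an integer number of controllers over a finite horizon. Lemma 1 is classical [9, 10], and its use to price foresight goes back to work on insider trading [11]. We are not aware of earlier versions of Theorems 1–3.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm in time, $\mathrm I$ for the identity, and $\succeq$ for the semidefinite order. Logarithms are natural unless a base is shown. Integrals without limits extend over the whole horizon.

## II. Technical Challenges in Multi-Spacecraft Encounter

Consider $N$ spacecraft with states $x^i\in\mathbb R^n$ and costs $\mathcal J^i$ on $[0,T]$:

$$dx^i=(Ax^i+Bu^i)\,dt+K\,dW,\qquad x^i(0)=x_0,\tag{1}$$

$$\mathcal J^i=\int\big(|u^i|^2+x^{i\top}Qx^i\big)dt+x^i(T)^\top Q_fx^i(T).\tag{2}$$

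The matrices $A,B,K,Q$ are deterministic, bounded, measurable functions of time, $Q,Q_f\succeq0$, and $x_0$ is deterministic.

A *fleet policy* consists of a filtered probability space with an $(\mathcal F_t)$-Wiener process $W$, and progressively measurable controls with $\mathbb E\|u^i\|^2<\infty$. Thus nonlinear, randomized, and centrally coordinated policies are all allowed.

**Remark 1.** The model includes a shared Kalman filter whose accuracy does not depend on the controls. In that case $x^i$ is the estimated relative state and $W$ is the normalized innovation. To charge the terminal cost on the true state, append a unit time interval with $A=B=Q=0$ and with $KK^\top$ equal to the final estimation error covariance. If $Q=0$ and only terminal position matters, the predicted miss without further control can serve as the state, so that $n\le3$.

**Optimal guidance of the best of $N$ spacecraft.** Our problem is to determine

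$$J_N=\inf_{\text{fleet policies}}\ \mathbb E\min_{1\le i\le N}\mathcal J^i.\tag{3}$$

The minimum makes this problem nonconvex, and the joint state has dimension $nN$.

We first remove the single-spacecraft solution. Let

$$-\dot P=A^\top P+PA+Q-PBB^\top P,\qquad P(T)=Q_f.$$

Put $A_c=A-BB^\top P$ and $F=-K^\top P$, and let $\dot\Phi=A_c\Phi$ with $\Phi(0)=\mathrm I$. Write $u^i=-B^\top Px^i+\nu^i$. The difference $y^i$ between $x^i$ and the trajectory with $\nu=0$ satisfies

$$\dot y^i=A_cy^i+B\nu^i,\qquad y^i(0)=0.\tag{4}$$

Itô's formula gives

$$\mathcal J^i=x_0^\top P(0)x_0+\int\operatorname{tr}(K^\top PK)\,dt+\|\nu^i\|^2-2\int(Fx^i)^\top dW.$$

The first two terms sum to $J_1$. Since $x^i-y^i$ does not depend on $i$, every random index $\iota$ satisfies

$$\mathbb E\mathcal J^\iota=J_1-\mathbb Eg^\iota,\qquad g^i=2\int(Fy^i)^\top dW-\|\nu^i\|^2.\tag{5}$$

Throughout, a stochastic integral with a random index is computed for each $i$ and then evaluated at $i=\iota$.

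## III. Limits of Fleet Guidance via Convex Optimization

### A. Convex Program

For $R\ge0$, define

$$\begin{aligned}\mathcal G(R)=\sup\ &\int\big(2\operatorname{tr}(FC)-\operatorname{tr}U\big)dt\\ \text{s.t. }\ &\dot S\preceq A_cS+SA_c^\top+B\Gamma+\Gamma^\top B^\top-CC^\top,\quad S(0)=0,\\ &\begin{bmatrix}U&\Gamma\\ \Gamma^\top&S\end{bmatrix}\succeq0,\quad\begin{bmatrix}S&C\\ C^\top&V\end{bmatrix}\succeq0,\quad\int\operatorname{tr}V\,dt\le2R.\end{aligned}\tag{6}$$

The variables are deterministic matrix functions, with $S$ absolutely continuous, $\Gamma,C\in L^2$, and $U,V\in L^1$. The matrix inequalities hold almost everywhere. By a Schur complement, (6) is a semidefinite program in continuous time whose size is independent of $N$.

Multiplying a feasible point by $c\in[0,1]$ shows that

$$\mathcal G(cR)\ge c\,\mathcal G(R).\tag{7}$$

We have $\mathcal G(0)=0$, and we set $\mathcal G(R)=0$ for $R<0$.

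### B. Information Carried by the Selected Spacecraft

**Lemma 1.** *Let $\mathcal A$ be an event of positive probability. There is a progressively measurable $\alpha$ such that $W-\int_0^\cdot\alpha\,dt$ is an $(\mathcal F_t)$-Wiener process under $\mathbb P[\,\cdot\,|\mathcal A]$ and*

$$\mathbb E\big[\|\alpha\|^2\,\big|\,\mathcal A\big]\le2\log\frac1{\mathbb P[\mathcal A]},\qquad\mathbb E\Big[1_{\mathcal A}\int\phi^\top dW\Big]=\mathbb E\Big[1_{\mathcal A}\int\phi^\top\alpha\,dt\Big]$$

*for every progressively measurable $\phi$ with $\mathbb E\|\phi\|^2<\infty$.*

*Proof.* See the Appendix. ∎

Given an index $\iota\in\{1,\dots,N\}$, apply Lemma 1 to each non-null event $\{\iota=i\}$ to obtain $\alpha^i$, and put $\alpha=\alpha^\iota$. The entropy of $\iota$ is at most $\log N$. Hence, for any integrands $\phi^1,\dots,\phi^N$ as above,

$$\mathbb E\|\alpha\|^2\le2\log N,\qquad\mathbb E\int\phi^{\iota\top}dW=\mathbb E\int\phi^{\iota\top}\alpha\,dt.\tag{8}$$

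Taking all $\phi^i$ equal gives $\mathbb E[\alpha_t|\mathcal F_t]=0$ for almost every $t$.

### C. Upper Bound on the Saving

**Lemma 2.** *Every fleet policy and every index $\iota$ satisfy $\mathbb Eg^\iota\le\mathcal G(\log N)$.*

*Proof.* Put $y=y^\iota$ and $\nu=\nu^\iota$. Let $\bar y_t=\mathbb E[y_t|\mathcal F_t]$ and $\bar\nu_t=\mathbb E[\nu_t|\mathcal F_t]$, in progressively measurable versions, and let $\tilde y=y-\bar y$. Define

$$S_0=\mathbb E\tilde y\tilde y^\top,\quad\Gamma=\mathbb E\nu\tilde y^\top,\quad U=\mathbb E\nu\nu^\top,\quad V=\mathbb E\alpha\alpha^\top,$$

and $C=\mathbb E\tilde y\alpha^\top=\mathbb Ey\alpha^\top$.

The two block matrices in (6), with $S_0$ in place of $S$, are second-moment matrices and so are positive semidefinite. Since $S_0$ is bounded, $\Gamma,C\in L^2$. By (8), $\int\operatorname{tr}V\,dt\le2\log N$ and the objective equals $\mathbb Eg^\iota$.

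Let $S$ solve the differential constraint of (6) with equality and $S(0)=0$. It suffices to prove $S\succeq S_0$. After the change of coordinates $y\mapsto\Phi^{-1}y$, we may assume $A_c=0$. Then

$$M_t=\bar y_t-\int_0^tB\bar\nu\,ds$$

is a square-integrable martingale with $M_0=0$. Apply the product rule to $yy^\top$ and to $\bar y\bar y^\top$, take expectations, and subtract. This gives

$$S_0(t)=\int_0^t(B\Gamma+\Gamma^\top B^\top)\,ds-\mathbb EM_tM_t^\top.\tag{9}$$

Let $Z_t=\int_0^tC\,dW$. For $s\le t$ we have $\mathbb E\bar\nu_sZ_t^\top=\mathbb E\nu_sZ_s^\top$. Integration by parts and (8) therefore yield

$$\mathbb EM_tZ_t^\top=\mathbb E\Big[y_tZ_t^\top-\int_0^tB\nu Z^\top ds\Big]=\mathbb E\int_0^ty\,dZ^\top=\int_0^tCC^\top ds.$$

The last expression also equals $\mathbb EZ_tZ_t^\top$. By (9),

$$S(t)-S_0(t)=\mathbb E(M_t-Z_t)(M_t-Z_t)^\top\succeq0.\qquad∎$$

## IV. Near-Optimal Guidance by Affine Formations

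### A. Formation Design

Fix a feasible point of (6) and a number $\mu>0$. Replace $S$ by the solution of the differential constraint with equality and $S(0)=\mu^2\mathrm I$. This increases $S$ by at least $\mu^2\Phi\Phi^\top$. The new $S$ is therefore positive definite, and both block inequalities still hold. Define

$$\dot\Theta=(A_c+B\Gamma S^{-1})\Theta,\quad\Theta(0)=\mu\mathrm I,\qquad\Lambda=\Theta^{-1}S\Theta^{-\top},\qquad\hat\theta_t=\int_0^t\Theta^{-1}C\,dW.$$

Differentiation gives $\dot\Lambda=-\Theta^{-1}CC^\top\Theta^{-\top}$ with $\Lambda_0=\mathrm I$. Thus $\hat\theta_t$ has covariance $\mathrm I-\Lambda_t$, and

$$-\log\det\Lambda_T=\int\operatorname{tr}(C^\top S^{-1}C)\,dt\le2R.\tag{10}$$

Each spacecraft receives a constant *label* $\theta\in\mathbb R^n$ and applies

$$u=-B^\top Px+\nu^\theta,\qquad\nu^\theta_t=\kappa^{-1}\Gamma S^{-1}\Theta\,(\theta-\hat\theta_t),\tag{11}$$

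where $\kappa\ge1$. We call this an *affine formation*. The label set may be randomized at time zero.

**Lemma 3.** *Let $q$ be a square-integrable random element of the label set. Suppose that $\xi=q-\hat\theta_T$ satisfies*

$$\mathbb E\xi\xi^\top\preceq\kappa\Lambda_T,\qquad\mathbb E\Big[\xi\int\phi^\top dW\Big]=0\quad\text{for all deterministic }\phi\in L^2.\tag{12}$$

*Then $\kappa\,\mathbb Eg^q\ge\int(2\operatorname{tr}(FC)-\operatorname{tr}U)\,dt-c_0\mu$, where $c_0$ depends only on the system.*

*Proof.* By (12), the second moment of $q-\hat\theta_t$ is

$$\Lambda_t-\Lambda_T+\mathbb E\xi\xi^\top\preceq\kappa\Lambda_t.$$

Hence $\kappa\,\mathbb E|\nu^q_t|^2\le\operatorname{tr}(\Gamma S^{-1}\Gamma^\top)\le\operatorname{tr}U$.

By (4), $y^\theta=y^0+\kappa^{-1}(\Theta-\mu\Phi)\theta$, where $y^0$ is the adapted trajectory for the label zero. Using (12) to replace $q$ by $\hat\theta_T$, we get

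$$\kappa\,\mathbb E\int(Fy^q)^\top dW=\int\operatorname{tr}(FC)\,dt-\mu\,\mathbb E\Big[\hat\theta_T^\top\int\Phi^\top F^\top dW\Big].$$

Since $\mathbb E|\hat\theta_T|^2\le n$, the last expectation is bounded by a constant that depends only on the system. ∎

### B. Selection of Labels

Let $\gamma$ be standard normal. The Appendix constructs, for each $k\ge1$, a partition of $\mathbb R$ into $k$ intervals whose conditional mean $\chi_k(\gamma)$ has error $D_k=\mathbb E(\gamma-\chi_k(\gamma))^2$ satisfying

$$D_1=1,\qquad D_2=1-2/\pi,\qquad D_k\le4/k^2.\tag{13}$$

**Lemma 4.** *Let $\hat\theta_T$ be a Wiener integral with covariance $\mathrm I-\Lambda_T$, and let $\lambda_j\in(0,1]$ be the eigenvalues of $\Lambda_T$. Let $k_j$ be bounded, $\mathcal F_0$-measurable positive integers, and put $\bar D_j=\mathbb ED_{k_j}$. If*

$$\bar D_j(1-\lambda_j)\le\kappa\lambda_j(1-\bar D_j)\quad\text{for all }j,\tag{14}$$

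*then (12) can be met with at most $\prod_jk_j$ labels.*

*Proof.* Work in an orthonormal eigenbasis of $\Lambda_T$. Set $q_j=0$ when $\lambda_j=1$. The other coordinates of $\hat\theta_T$ are $\sqrt{1-\lambda_j}\,\gamma_j$ with independent standard normal $\gamma_j$, and for these (14) forces $\bar D_j<1$. Set

$$q_j=\sqrt{1-\lambda_j}\ \frac{\chi_{k_j}(\gamma_j)}{1-\bar D_j}.$$

Since $\mathbb E[\gamma\chi_k(\gamma)]=\mathbb E[\chi_k(\gamma)^2]=1-D_k$, we obtain

$$\mathbb E\xi_j\gamma_j=0,\qquad\mathbb E\xi_j^2=\frac{(1-\lambda_j)\bar D_j}{1-\bar D_j}\le\kappa\lambda_j.$$

Given the $k_j$, the $\xi_j$ are independent and centered, which proves the first part of (12). Every scalar Wiener integral is a multiple of $\gamma_j$ plus a centered variable independent of $(\gamma_j,k_j)$. This proves the second part. ∎

### C. Optimality Guarantee

**Theorem 1.** *For every system (1)–(2), every horizon, and every $N\ge2$,*

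$$\max\Big\{\mathcal G\big(\log(N/3^n)\big),\ \tfrac1{20}\,\mathcal G(\log N)\Big\}\ \le\ J_1-J_N\ \le\ \mathcal G(\log N).$$

*Affine formations attain the lower bound to any prescribed tolerance.*

*Proof.* The upper bound is Lemma 2. The lower bounds come from two choices of $k_j$, with $\mu\downarrow0$ in Lemma 3.

**Step 1: Bound the loss in fleet size.** Let $R=\log(N/3^n)$. There is nothing to prove if $R\le0$. Otherwise take $k_j=\lceil2\lambda_j^{-1/2}\rceil\le3\lambda_j^{-1/2}$. Then $D_{k_j}\le\lambda_j$, so (14) holds with $\kappa=1$. By (10), $\prod_jk_j\le3^ne^R=N$. Lemmas 3 and 4 give the first bound.

**Step 2: Bound the loss in saving.** Let $b=\lfloor\log_2N\rfloor$ and $R=b\log2$. Write $\lambda_j=4^{-r_j}$, so that $\sum_jr_j\le b$ by (10). Put $s_j=r_1+\dots+r_j$, draw $\omega$ uniformly from $[0,1)$ at time zero, and set

$$b_j=\lfloor s_j+\omega\rfloor-\lfloor s_{j-1}+\omega\rfloor,\qquad k_j=2^{b_j}.$$

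Then $\prod_jk_j\le2^b\le N$. Also $b_j\in\{\lfloor r_j\rfloor,\lceil r_j\rceil\}$ and $\mathbb Eb_j=r_j$. Using (13) and the inequality $4^a(1-3a/4)\le4/3$ on $[0,1]$, we find

$$\bar D_j\le\tfrac{16}3\lambda_j,\qquad1-\bar D_j\ge\tfrac2\pi\min(r_j,1),\qquad1-\lambda_j\le\min(r_j,1)\log4.$$

Since $\frac{16}3\pi\log2<12$, condition (14) holds with $\kappa=12$. Finally $R\ge\log N/\log_23$ and $12\log_23<20$, so (7) gives the second bound. ∎

In particular, an affine formation of $3^nN$ spacecraft matches any policy for $N$ spacecraft, up to an arbitrarily small cost. The differences between its trajectories are fixed in advance. For this criterion, a chief with open-loop deputy offsets is therefore nearly optimal, provided that the chief uses (11).

## V. Fleet-Rendezvous: Exchange Law for Fleet Size, Energy, and Accuracy

### A. Assumptions

We now take fully actuated relative dynamics as in [1], with acceleration as the control and an unpredictable acceleration of the ISO as the uncertainty:

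$$dp^i=v^i\,dt,\qquad dv^i=\big(f(p^i,v^i,t)+u^i\big)dt+\Sigma\,dW,\qquad t\in[0,t_f].\tag{15}$$

**Assumption 1.** The positions lie in $\mathbb R^d$, and all spacecraft have the same deterministic initial state. The matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is constant with $\sigma_j>0$. The drift $f$ is measurable and globally Lipschitz in $(p,v)$, uniformly in $t$, and $f(0,0,t)$ is bounded. The state is known to the policy.

We use nondimensional units and put $\bar\sigma=\max_j\sigma_j$ and $\psi(h)=4h/(1+h)^2$. Note that $1-\psi(h)=((1-h)/(1+h))^2$. Define the continuous function

$$\mathcal E(\eta)=\min\Big\{\sum_j\sigma_j^2\Big(\frac{1-h_j}{1+h_j}\Big)^2:\ 0\le h_j\le1,\ \sum_jh_j\le\eta\Big\}.$$

If $\Sigma=\sigma\mathrm I$ and $\eta\le d$, convexity gives

$$\mathcal E(\eta)=d\sigma^2\Big(\frac{d-\eta}{d+\eta}\Big)^2.\tag{16}$$

### B. Double Integrator Benchmark

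The *benchmark* is (15) with $f=0$, an initial state on course, $p(0)+t_fv(0)=\rho$, and cost

$$\mathcal J^i=\|u^i\|^2+\varepsilon^{-2}|p^i(t_f)-\rho|^2.$$

Let $\tau=t_f-t$. The predicted miss $z=p+\tau v-\rho$ obeys $dz=\tau(u\,dt+\Sigma\,dW)$. Put $w=\varepsilon^2+\tau^3/3$. Use the time $s=\log(w(0)/w(t))$, the state $z/\sqrt w$, the control $u\sqrt w/\tau$, and the Wiener process $\int\tau w^{-1/2}dW$. This preserves the cost and gives (1)–(2) with

$$A=\tfrac12\mathrm I,\quad B=Q_f=\mathrm I,\quad K=\Sigma,\quad Q=0,\quad x_0=0,\quad T=\log\Big(1+\frac{t_f^3}{3\varepsilon^2}\Big).$$

Thus $P=\mathrm I$, $A_c=-\frac12\mathrm I$, $F=-\Sigma$, and $J_1=T\sum_j\sigma_j^2$.

**Lemma 5.** *The benchmark has the following properties.*

*(a) $J_N\ge T\,\mathcal E(2\log N/T)$.*

*(b) If $h_j\ge0$, $D_{k_j}\le e^{-h_jT}$, and $\prod_jk_j\le N$, then some fleet policy satisfies*

$$\mathbb E\min_i\mathcal J^i\le J_1-(T-3)\sum_j\sigma_j^2\psi(h_j).$$

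*(c) For every fleet policy and $0\le a\le\sqrt{J_N}$,*

$$\mathbb P\big[\min_i\mathcal J^i\le a^2\big]\le\exp\Big(-\frac{(\sqrt{J_N}-a)^2}{2\bar\sigma^2}\Big).$$

*Proof.* **(a)** Take a feasible point of (6) with $R=\log N$. Fix an axis $j$, and let bars denote time averages of the $(j,j)$ entries. Since $S(T)\succeq0$, the constraints and the Cauchy–Schwarz inequality give

$$\bar S+\bar C^2\le2\bar\Gamma\le2\sqrt{\bar U\bar S},\qquad\bar C^2\le\bar S\bar V.$$

If $\bar C\ne0$, put $h=\bar C^2/\bar S\le\bar V$. The first chain of inequalities gives $\bar U\ge\bar C^2/\psi(h)$. The average contribution of this axis to the objective is then at most

$$2\sigma_j|\bar C|-\bar U\le\sigma_j^2\psi(h)\le\sigma_j^2\psi(\min(\bar V,1)).$$

The final bound also holds if $\bar C=0$. The values $\bar V$ sum over the axes to at most $2\log N/T$, so Lemma 2 proves (a).

**(b)** We use a product label set and treat each axis separately, dropping the index $j$. If $h=0$, take $\nu=0$. Otherwise put $m(s)=1-e^{-(1+h)(T-s)/2}$ and

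$$\hat\theta_s=\sqrt h\int_0^se^{-hr/2}dW_r,\qquad\nu^\theta_s=-\sigma\sqrt{\psi(h)}\,m(s)\,e^{hs/2}(\theta-\hat\theta_s).\tag{17}$$

Lemma 4 applies with $\Lambda_T=e^{-hT}$ and $\kappa=1$. It gives $k$ labels and a selection $q$ with $\mathbb E(q-\hat\theta_s)^2\le e^{-hs}$. Therefore $\mathbb E\|\nu^q\|^2\le\sigma^2\psi(h)\|m\|^2$. As in Lemma 3,

$$-2\sigma\,\mathbb E\int y^q\,dW=2\sigma^2\sqrt{h\psi(h)}\int_0^Tm(s)\int_s^Te^{-(1+h)(r-s)/2}dr\,ds=2\sigma^2\psi(h)\|m\|^2.$$

The saving on this axis is thus at least $\sigma^2\psi(h)\|m\|^2$, and $\|m\|^2\ge T-3/(1+h)$.

**(c)** Let $\mathcal A$ be the event in question, assumed non-null, and take $\alpha$ from Lemma 1. Under $\mathbb P[\,\cdot\,|\mathcal A]$, the same trajectories are produced by the controls $u^i+\Sigma\alpha$ and the Wiener process $W-\int_0^\cdot\alpha\,ds$. This is a fleet policy, so Minkowski's inequality gives

$$\sqrt{J_N}\le a+\bar\sigma\sqrt{2\log(1/\mathbb P[\mathcal A])}.\qquad∎$$

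In physical variables, (17) commands $u=-(\tau/w)(z-\sqrt w\,\nu^\theta)$. This is the single-spacecraft optimal guidance law with a different moving aim point for each spacecraft.

### C. Sharp Threshold for Nonlinear Dynamics

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\eta,\beta\ge0$. Consider fleets of $N=\lceil\varepsilon^{-\eta}\rceil$ spacecraft governed by (15), each obeying*

$$\int_0^{t_f}|u^i|^2dt\le2\beta\log(1/\varepsilon)\quad\text{almost surely}.$$

*Let $\Pi_\varepsilon$ be the supremum of $\mathbb P[\min_i|p^i(t_f)-\rho|\le\varepsilon]$ over such fleet policies.*

1. *If $\beta<\mathcal E(\eta)$, there is $c>0$ such that $\Pi_\varepsilon\le\varepsilon^c$ for all sufficiently small $\varepsilon$.*
2. *If $\beta>\mathcal E(\eta)$, then $\Pi_\varepsilon\to1$ as $\varepsilon\to0$.*

*Proof.* We show that the drift has little effect on a short final window, and then transfer each direction of Lemma 5 to (15). Put $\ell=\log(1/\varepsilon)$.

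**Step 1: Bound the drift on a final window.** Fix $\Delta\in(0,t_f)$, and let $\|\cdot\|_\Delta$ be the $L^2$ norm on $[t_f-\Delta,t_f]$. Put $W^*=\sup_t|W_t|$ and $f^i=f(p^i,v^i,t)$. Gronwall's inequality bounds the state by a constant times $1+\|u^i\|+W^*$. Hence

$$\|f^i\|_\Delta\le c_1\sqrt\Delta\,\big(1+\|u^i\|+W^*\big),\tag{18}$$

where $c_1$ is independent of $\Delta$, $\varepsilon$, and the policy.

Let $\vartheta=\Delta^3/3$, and let $z_0^i$ be the value of $z^i$ at the start of the window. Put $\zeta=\int_{t_f-\Delta}^{t_f}\tau\Sigma\,dW$, so that $\zeta/\sqrt\vartheta\sim\mathcal N(0,\Sigma^2)$.

**Step 2: Prove failure below the threshold.** Given a policy that obeys the budget, define on the window

$$\tilde u^i=u^i+f^i+\tau z_0^i/\vartheta.\tag{19}$$

These controls form a fleet policy for the benchmark on the window. Starting from $z=0$, they produce the same terminal misses $z^i(t_f)$ as the original policy.

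In each coordinate, $\tilde u^i$ and $u^i+f^i$ have the same component orthogonal to the function $\tau$. Moreover, the integral of $\tau\tilde u^i$ over the window is $z^i(t_f)-\zeta$. Therefore

$$\|\tilde u^i\|_\Delta\le\|u^i+f^i\|_\Delta+|z^i(t_f)-\zeta|/\sqrt\vartheta.$$

By Gaussian tail bounds, both $W^*$ and $|\zeta|/\sqrt\vartheta$ are at most $\sqrt{\Delta\ell}$ outside an event of probability $O(\varepsilon^{c_2})$, for some $c_2>0$. Outside that event, (18) shows that every successful spacecraft has benchmark cost satisfying

$$\sqrt{\mathcal J^i}\le\|\tilde u^i\|_\Delta+1\le\sqrt{2\ell}\,\big(\sqrt\beta+c_3\sqrt\Delta+o(1)\big).$$

Here $c_3$ is independent of $\Delta$, and the $o(1)$ term is deterministic and independent of the policy.

The benchmark has $T=(2+o(1))\ell$, so Lemma 5(a) gives $J_N\ge2\ell(\mathcal E(\eta)+o(1))$. Choose $\Delta$ with $\sqrt\beta+c_3\sqrt\Delta<\sqrt{\mathcal E(\eta)}$. Lemma 5(c) then proves statement 1.

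**Step 3: Prove success above the threshold.** Consider the benchmark on the window with accuracy parameter $\varepsilon/\ell$. Again $T=(2+o(1))\ell$. Let $h_j^*$ attain $\mathcal E(\eta)$, and put $k_j=\lfloor\varepsilon^{-h_j^*}\rfloor$. Take $h_j=\log(k_j^2/4)/T$ if $h_j^*>0$, and $h_j=0$ otherwise. Then $h_j\to h_j^*$, and Lemma 5(b) applies for small $\varepsilon$. It gives controls $\tilde u^i$ for which $\mathcal J^*=\min_i\mathcal J^i$ satisfies

$$\mathbb E\mathcal J^*/T\le\mathcal E(\eta)+o(1).$$

Since $\mathcal J^*\ge0$, parts (a) and (c) of Lemma 5 imply $\mathbb E(\mathcal E(\eta)-\mathcal J^*/T)_+\to0$. Together these facts show that $\mathcal J^*/T\to\mathcal E(\eta)$ in $L^1$.

Let the fleet coast until the window begins, so that $z_0^i=z_0$ is common and does not depend on $\varepsilon$. On the window, define $u^i$ by (19). The minimizing spacecraft $\iota$ misses by at most $(\varepsilon/\ell)\sqrt{\mathcal J^*}$, which is below $\varepsilon$ with probability tending to one. By (18),

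$$(1-c_1\sqrt\Delta)\,\|u^\iota\|\le\sqrt{\mathcal J^*}+|z_0|/\sqrt\vartheta+c_1\sqrt\Delta\,(1+W^*).$$

Choose $\Delta$ with $(1-c_1\sqrt\Delta)\sqrt\beta>\sqrt{\mathcal E(\eta)}$. Then $\|u^\iota\|^2<2\beta\ell$ with probability tending to one.

Finally, switch off each spacecraft's control when it exhausts its budget. This enforces the constraint for the whole fleet, and it leaves spacecraft $\iota$ unchanged on the preceding event. ∎

For isotropic noise, one spacecraft needs energy $2d\sigma^2\log(1/\varepsilon)$ to leading order. A fleet of $\varepsilon^{-d}$ spacecraft needs none at this order. By (16), a fleet of $\varepsilon^{-d/2}$ needs one ninth of the single-spacecraft budget, where linear interpolation would suggest one half.

### D. Fleets of Fixed Size

A *cell assignment* partitions the possible uncontrolled terminal misses into $N$ measurable regions and makes one spacecraft responsible for each. The guidance may be any fleet policy. The cost is that of the responsible spacecraft.

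**Theorem 3.** *In the benchmark, for every fixed $N\ge1$,*

$$\lim_{\varepsilon\to0}(J_1-J_N)=8\bar\sigma^2\log N.$$

*For every $\varepsilon>0$, every cell assignment has expected cost at least $J_1-2\bar\sigma^2\log N$.*

*Proof.* **Step 1: Bound the saving.** Lemma 5(a) and $\psi(h)\le4h$ give $J_1-J_N\le8\bar\sigma^2\log N$.

**Step 2: Attain the bound.** Use only an axis $j$ with $\sigma_j=\bar\sigma$, and let $\tilde W_t=T^{-1/2}W_j(Tt)$ for $t\in[0,1]$. Partition the values of $\tilde W_1$ into equally likely events $\mathcal A_1,\dots,\mathcal A_N$.

For $\delta\in(0,1)$, the variable $Z^i=\delta+(1-\delta)N1_{\mathcal A_i}$ has mean one and is bounded above and away from zero. Martingale representation gives square-integrable, progressively measurable $a^i$ with

$$\log Z^i=\int_0^1a^i\,d\tilde W-\tfrac12\int_0^1(a^i)^2dt.$$

Set $\nu^i(s)=-2\bar\sigma T^{-1/2}a^i(s/T)$. By (4), $y^i(s)=-4\bar\sigma T^{-1/2}a^i_T(s/T)$, where

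$$a_T^i(t)=\frac T2\int_0^te^{-T(t-r)/2}a^i(r)\,dr.$$

As $T\to\infty$, we have $a_T^i\to a^i$ in $L^2(\mathbb P\times dt)$. Hence $g^i\to8\bar\sigma^2\log Z^i$ in $L^1$, and

$$\mathbb E\max_ig^i\to8\bar\sigma^2\log\big(\delta+(1-\delta)N\big).$$

Let $\delta\downarrow0$.

**Step 3: Bound cell assignments.** The uncontrolled terminal miss is a constant multiple of $\Sigma Y_T$, where $Y_s=\int_0^se^{-r/2}dW_r$. Thus the responsible index $\iota$ is a function of $Y_T$. For a non-null cell, write $\pi^i(s,Y_s)=\mathbb P[\iota=i|\mathcal F_s]$.

Itô's formula identifies the drift in (8) as $\alpha^i_s=e^{-s/2}\nabla\log\pi^i$. Gaussian integration by parts gives

$$\mathbb E[Y_T-Y_s\,|\,\mathcal F_s,\ \iota=i]=(e^{-s}-e^{-T})\nabla\log\pi^i.$$

Integration by parts in (4) also gives

$$\int(\Sigma y^i)^\top dW=\int e^{s/2}(\Sigma\nu^i_s)^\top(Y_T-Y_s)\,ds.$$

Consequently,

$$\mathbb Eg^\iota=\mathbb E\int\Big(-2(1-e^{s-T})(\Sigma\nu^\iota)^\top\alpha-|\nu^\iota|^2\Big)ds\le\bar\sigma^2\,\mathbb E\|\alpha\|^2\le2\bar\sigma^2\log N.\qquad∎$$

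For isotropic noise, the first statement can be written as

$$J_N(\varepsilon)=J_1\big(N^{4/d}\varepsilon\big)+o(1).$$

The corresponding factor for a cell assignment is at most $N^{1/d}$. Formula (17) explains the difference. A label with $h=1$ is a guess about the terminal position, and the guess is soon superseded by observation. A label with small $h$ is a guess about a long average of the disturbance, and it remains useful throughout the approach.

**Example 1.** Let $d=2$, $\Sigma=\mathrm I$, and $T=\log10^8$, so that $\varepsilon$ is about $10^{-4}$ of the uncontrolled dispersion per axis. Use four spacecraft, with $k_1=k_2=2$ and $h_j=-\log(1-2/\pi)/T$. By Lemma 5, formation (17) saves at least $16.5\%$ of $J_1$, and no four-spacecraft policy saves more than $26.1\%$. By Theorem 3, a cell assignment with twenty spacecraft saves at most $16.3\%$.

## VI. Conclusion

For linear dynamics, quadratic cost, and shared Gaussian uncertainty, one convex program determines the required fleet size up to a factor depending only on the state dimension. Affine formations attain this guarantee. With known state and white acceleration noise, the asymptotic exchange between fleet size, energy, and accuracy has a closed form that is unchanged by Lipschitz nonlinear drift.

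These results concern energy per spacecraft, not total fleet energy. They do not cover delta-V or thrust limits, independent errors on each spacecraft, collision avoidance, or measurement quality that depends on the controls.

## Appendix

*Proof of Lemma 1.* We follow the argument of [10]. Write $\mathbb E_{\mathcal A}$ for expectation given $\mathcal A$, and put $H=\log(1/\mathbb P[\mathcal A])$. For bounded progressively measurable $\phi$, the variable $\exp(\int\phi^\top dW-\frac12\|\phi\|^2)$ has mean one. Jensen's inequality gives

$$\mathbb E_{\mathcal A}\int\phi^\top dW\le\tfrac12\mathbb E_{\mathcal A}\|\phi\|^2+H.$$

Optimizing over scalar multiples of $\phi$ yields $(\mathbb E_{\mathcal A}\int\phi^\top dW)^2\le2H\,\mathbb E_{\mathcal A}\|\phi\|^2$. The Riesz representation theorem provides $\alpha$ with the stated bound and identity. The identity extends to square-integrable $\phi$ by approximation.

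Testing with elementary $\phi$ shows that $W-\int_0^\cdot\alpha\,dt$ is a continuous martingale under the conditional measure. Its quadratic variation is $t\mathrm I$, so Lévy's characterization applies. ∎

*Proof of (13).* We use the weighted Payne–Weinberger inequality [12]. If $\varpi$ is nonnegative and concave on an interval of length $l$, then every $H^1$ function $\phi$ on that interval satisfies

$$\min_c\int(\phi-c)^2\varpi^2\le\frac{l^2}{\pi^2}\int(\phi')^2\varpi^2.$$

Let $\varphi$ be the standard normal density, and use the classical companding coordinate $r(x)=\int_{-\infty}^x\varphi^{1/3}$. Its range is $(0,l_0)$ with $l_0^3=6\sqrt3\,\pi$. The function $\varpi(r)=\varphi(x(r))^{1/3}$ is concave because $\varpi'(r)=-x(r)/3$. Also $x'=1/\varpi$ and $\varphi\,dx=\varpi^2dr$.

Divide $(0,l_0)$ into $k$ equal intervals. Apply the inequality to $\phi=x(r)$ on each, exhausting the end intervals by compact subintervals. This gives

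$$D_k\le\frac{l_0^3}{\pi^2k^2}=\frac{6\sqrt3}{\pi k^2}<\frac4{k^2}.$$

For $k=1$ the conditional mean is zero. For $k=2$ the partition is at the origin and the conditional means are $\pm\sqrt{2/\pi}$. These give the stated values of $D_1$ and $D_2$. ∎
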